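# Newton-Raphson consensus at the rate of averaging for generic nonsmooth convex costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study a network of agents that minimizes a sum of private convex costs on $\mathbb R^N$. The Newton-Raphson consensus of Zanella et al. converges for smooth costs with positive curvature and a small step size. We extend it to arbitrary closed convex costs, which may have kinks, flat regions and private constraints. The agents evaluate their proximal maps exactly and exchange $O(N^2)$ scalars per synchronous step over a geometrically mixing network, possibly directed and time-varying. No parameter has to be tuned. The algorithm converges from every initial estimate whenever a minimizer with Lagrange multipliers exists. At a regular solution, its asymptotic convergence factor is at most that of plain consensus, whatever the costs. For any given costs, and for almost every choice of local translations and of a common linear term, the problem is regular as soon as it has a minimizer. On a fixed symmetric network the bound on the factor is attained. The length of the transient is not estimated.**

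***Index Terms*— distributed optimization, nonsmooth convex optimization, consensus algorithms, Newton-Raphson methods, generic convergence rates**

## I. Introduction

Networked systems often have to agree on a decision that minimizes the sum of their private costs. The simplest such task is computing a mean, which linear consensus does with an error of order $\rho^k$ after $k$ steps, where $\rho$ depends only on the network. In estimation and control, however, the costs commonly contain absolute values, norms or hard constraints. We ask whether these problems can be solved at the same asymptotic speed as a mean. Earlier work falls into three groups.

*Second-order methods for smooth costs.* Zanella, Varagnolo, Cenedese, Pillonetto and Schenato [1] let the agents average local quadratic models. Their main result [1, Prop. 2] gives convergence for $\mathcal C^2$ costs with positive, bounded curvature when a step size $\varepsilon$ is small enough, and leaves the speed open. Later work proves exponential convergence [2], treats lossy links [3] and tunes the step size [4]. For strongly convex problems with Lipschitz Hessians, Liu et al. [5] obtain the local factor $\sqrt\rho$ per communication round. Regularized variants are studied in [6], [7], and superlinear convergence is obtained in [8] by flooding the network. All these methods need second derivatives of the costs.

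*First-order methods for nonsmooth costs.* Here the worst-case rates are sublinear [9]. With private nonsmooth terms, this remains true under strong convexity if the dimension may grow with the accuracy [10]. Linear convergence is known for piecewise linear-quadratic costs [11], and under strong convexity with a stability condition on the subdifferentials [12]. The resulting factors depend on the costs.

*Newton-type methods for nonsmooth costs.* Newton's method can be applied to the residual of a splitting scheme [13], or combined with local proximal steps and a coordinator [14]. The decentralized method of [15] finds its Newton directions through an inner first-order loop. We know of no published method for general private convex costs whose convergence factor is that of the underlying consensus.

*Statement of contribution:* we modify the algorithm of [1] and strengthen [1, Prop. 2] in three ways. We assume exact proximal maps and a synchronous, geometrically mixing network.

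1. Smoothness, curvature bounds and the small step size are removed. Convergence needs only a minimizer with multipliers.
2. At a regular solution the asymptotic factor is at most $\rho$.
3. For arbitrary closed convex costs, almost every translated and tilted instance that has a minimizer is regular. So is every instance with $\mathcal C^2$ costs, positive definite Hessians and a minimizer.

The main obstacle is that a kink or an active constraint has infinite curvature, which cannot be averaged. We encode the multipliers of all such directions, over all agents, in one additional vector of $\mathbb R^N$. We then show that anonymous agents can select these directions with finitely many corrections.

The other ingredients are known. The tracking scheme is that of [1]. Our safeguard is the Douglas-Rachford iteration [16], with a residual estimate in the manner of [17]. Obtaining second derivatives almost everywhere from the proximal map goes back at least to [18], and obtaining nondegeneracy by perturbation follows [19], [20].

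*Structure of the paper:* Sec. II states the problem and Sec. III derives the local models. Sec. IV gives the algorithm and its convergence properties, and Sec. V shows that regularity is generic. Sec. VI discusses sharpness, acceleration and limitations, Sec. VII gives examples, and Sec. VIII concludes. The proofs are in the Appendix.

## II. Problem formulation

Each of $S$ agents owns a proper, closed, convex cost $f_i:\mathbb R^N\to\mathbb R\cup\{+\infty\}$. The goal is to minimize

$$\overline f(x)=\frac1S\sum_{i=1}^S f_i(x). \tag{1}$$

A minimizer is always understood to have finite cost. Agent $i$ can evaluate its proximal map

$$p_i(z):=\arg\min_x\Big\{f_i(x)+\tfrac12\|x-z\|^2\Big\}. \tag{2}$$

We use the following standard facts. The relation $x=p_i(z)$ is equivalent to $z-x\in\partial f_i(x)$. The maps $p_i$ and $2p_i-\mathrm{id}$ are nonexpansive. Since $p_i$ is also the gradient of a convex function, its Jacobian, where it exists, is symmetric with eigenvalues in $[0,1]$.

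At step $k\ge0$ the agents mix their messages through a nonnegative, column-stochastic matrix $P(k)$ with no zero row. For $i\ne j$, $P_{ij}(k)>0$ only if $j$ can transmit to $i$. Let $\Phi(k,t):=P(k)\cdots P(t)$.

**Assumption 1.** There are $\rho\in(0,1)$, $C_0>0$ and vectors $\pi(k)$ with $\liminf_k\min_i\pi_i(k)>0$ such that

$$|\Phi_{ij}(k,t)-\pi_i(k)|\le C_0\,\rho^{k-t}\qquad\text{for all } i,j \text{ and } k\ge t\ge0. \tag{3}$$

For a fixed symmetric consensus matrix $P$, as in [1], we may take $\pi_i=1/S$ and any positive $\rho<1$ with $\rho\ge\rho(P):=\|P-\frac1S\mathbb 1\mathbb 1^T\|$. Push-sum weights on uniformly strongly connected directed graphs also satisfy the assumption [21].

### A. Notation and regular solutions

Norms are Euclidean or spectral. For local vectors $z_1,\dots,z_S$, we write $z$ for their stack and $\overline z$ for their mean. Define

$$F(z):=\big(p_i(z_i)-\overline z\big)_{i=1}^S. \tag{4}$$

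With $x_i=p_i(z_i)$ and $u_i=z_i-x_i\in\partial f_i(x_i)$, we have

$$\|F(z)\|^2=\sum_i\|x_i-\overline x\|^2+S\|\overline u\|^2.$$

Hence $F(z^*)=0$ exactly when $z_i^*=x^*+u_i^*$ with $u_i^*\in\partial f_i(x^*)$ and $\sum_iu_i^*=0$. In that case $x^*$ minimizes (1), and we call the $u_i^*$ its multipliers.

**Assumption 2.** $F$ has a zero.

**Definition 3.** The problem is *regular* if $F$ has a zero $z^*$ at which it is differentiable with nonsingular Jacobian. That is, each $p_i$ has a Jacobian $J_i^*$ at $z_i^*$, and

$$J_i^*d_i=\overline d\ \text{ for all } i\quad\Longrightarrow\quad d=0. \tag{5}$$

Differentiability is required at one point only, and for $p_i$ rather than $f_i$.

## III. Local models with infinite curvature

Suppose first that each $p_i$ is affine with Jacobian $J_i$, and set $r_i:=J_iz_i-p_i(z_i)$. A zero $z^+$ of $F$ then solves

$$J_iz_i^+=x+r_i,\qquad x=\frac1S\sum_iz_i^+. \tag{6}$$

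For general costs, (6) is a Newton-Raphson step on $F$. If all $J_i$ are invertible, eliminating $z^+$ gives

$$\sum_i(J_i^{-1}-I)\,x=-\sum_iJ_i^{-1}r_i .$$

For a $\mathcal C^2$ cost and $x_i=p_i(z_i)$, the summands are $\nabla^2f_i(x_i)$ and $\nabla^2f_i(x_i)x_i-\nabla f_i(x_i)$. These are the quantities tracked in [1, Alg. 2].

The property we want to keep is that $r_i$ does not depend on $z_i$ to first order near a regular solution. Errors in the estimates then barely disturb the consensus. At a kink, however, $J_i$ is singular. Adding a proximal term $\eta(z_i^+-z_i)$ to (6) would restore invertibility, but it would also restore a first-order dependence on $z_i$.

We proceed differently. By (5), the subspaces $\ker J_i^*$ are linearly independent. The components of all the $z_i^*$ along these subspaces can therefore be read from one common vector $\nu\in\mathbb R^N$.

Let $E_i$ be an orthogonal projector such that $K_i:=J_i+E_i$ is positive definite, and look for a solution of (6) with $E_iz_i^+=E_i\nu$. Writing $\xi=(x,\nu)\in\mathbb R^{2N}$, we get $z_i^+=\zeta_i(\xi)$, where

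$$\zeta_i(\xi):=W_i\xi+w_i,\qquad W_i:=K_i^{-1}\,[\,I\ \ E_i\,],\qquad w_i:=K_i^{-1}\big(J_iz_i-p_i(z_i)\big). \tag{7}$$

It remains to impose $\sum_i(\zeta_i(\xi)-x)=0$ and $E_i(\zeta_i(\xi)-\nu)=0$ for all $i$. We aggregate the latter conditions by least squares. Set $U_i:=W_i-[\,I\ \ 0\,]$, $G_i:=E_iW_i-[\,0\ \ E_i\,]$ and

$$H_i:=\begin{bmatrix}U_i\\ G_i^TG_i\end{bmatrix}\in\mathbb R^{3N\times2N},\qquad g_i:=-\begin{bmatrix}w_i\\ G_i^Tw_i\end{bmatrix}\in\mathbb R^{3N}. \tag{8}$$

Since $G_i^TE_i=G_i^T$,

$$H_i\xi-g_i=\begin{bmatrix}\zeta_i(\xi)-x\\ G_i^T\big(\zeta_i(\xi)-\nu\big)\end{bmatrix}. \tag{9}$$

The Newton system has become $\big(\sum_iH_i\big)\xi=\sum_ig_i$, which is again a relation between two averages. Three issues remain.

1. The step is only locally valid. We confine $z_i$ to a shrinking ball around an *anchor* $a_i$, produced by a slow Douglas-Rachford iteration.
2. Jacobians need not exist or be continuous near $z_i^*$. We use finite differences at the anchor, with an increment that is eventually much larger than the anchor's error.
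3. The rank of $J_i^*$ is unknown. Agent $i$ builds $E_i$ with a threshold $1/n_i$, and lowers the threshold when no common $\nu$ appears to exist.

## IV. Distributed nonsmooth Newton-Raphson

The steps $k=0,1,\dots$ are grouped into consecutive epochs $m=1,2,\dots$. Epoch $m$ has length $L_m:=\lceil\ln^2(m+1)\rceil$ and scale $h_m:=m^{-1/2}$. During epoch $m$, $Z^\dagger$ denotes the pseudoinverse of $Z$ after its singular values smaller than $h_m$ have been set to zero. The register $q_i$ holds a quadratic function on $\mathbb R^N$, which is stored and mixed through its coefficients.

---

**Algorithm 1** Nonsmooth Newton-Raphson consensus, at agent $i$

*(initialization)*

1: $a_i=z_i(0)$ arbitrary, $n_i=1$, $E_i=0$, $\Delta_i=0$, $y_i(-1)=g_i(-1)=0$, $Z_i(-1)=H_i(-1)=0$

*(start of epoch $m$)*

2: let $D_i$ have columns $\big(p_i(a_i+h_me_l)-p_i(a_i)\big)/h_m$, $l=1,\dots,N$

3: $J_i\leftarrow\frac12(D_i+D_i^T)$, with its eigenvalues clipped to $[0,1]$

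4: **if** $\Delta_i>n_i$ **then** $n_i\leftarrow n_i+1$

5: **if** line 4 changed $n_i$, or $\lambda_{\min}(J_i+E_i)<\frac1{2n_i}$, **then** *reset* $E_i$ to the spectral projector of $J_i$ for the eigenvalues $\le1/n_i$

6: $\tau_i\leftarrow1$, $\;c_i\leftarrow2p_i(a_i)-a_i$, $\;q_i(\nu)\leftarrow\|E_i(\nu-a_i)\|^2$

*(each step $k$ of epoch $m$)*

7: compute $W_i$, $w_i$, $g_i(k)$, $H_i(k)$ from (7)–(8) with $z_i=z_i(k)$

8: $y_i(k)=\sum_jP_{ij}(k)\big(y_j(k-1)+g_j(k)-g_j(k-1)\big)$

9: $Z_i(k)=\sum_jP_{ij}(k)\big(Z_j(k-1)+H_j(k)-H_j(k-1)\big)$

10: $(\tau_i,c_i,q_i)\leftarrow\sum_jP_{ij}(k)\,(\tau_j,c_j,q_j)$

11: $\xi_i(k)=Z_i(k)^\dagger y_i(k)$

12: $z_i(k+1)=$ projection of $W_i\xi_i(k)+w_i$ onto the closed ball with center $a_i$ and radius $h_m$

13: $x_i(k+1)=p_i(z_i(k+1))$

*(end of epoch $m$)*

14: $\Delta_i\leftarrow\min_\nu\big\{\|\nu\|^2+m\,q_i(\nu)/\tau_i\big\}$

15: $a_i\leftarrow a_i+c_i/\tau_i-p_i(a_i)$

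---

The algorithm is well defined. A reset gives $\lambda_{\min}(J_i+E_i)\ge1/n_i$, so $\lambda_{\min}(K_i)\ge1/(2n_i)$ always holds after line 5. Moreover $\tau_i>0$, because no $P(k)$ has a zero row.

Lines 8–10 use a single exchange of messages. The agents need no identifiers and do not know $S$, $\rho$ or any constant of the costs. Our main result is the following (proof in Appendix).

**Proposition 4.** Let Assumptions 1 and 2 hold, and run Alg. 1 from any $z(0)$.

(i) The sequence $z(k)$ converges to a zero of $F$, all $x_i(k)$ converge to the same minimizer of $\overline f$, and $\|F(z(k))\|=O(\ln k/\sqrt k)$.

(ii) If the problem is regular, then

$$\limsup_{k\to\infty}\|x_i(k)-x^*\|^{1/k}\le\limsup_{k\to\infty}\|z(k)-z^*\|^{1/k}\le\rho\qquad\text{for all } i. \tag{10}$$

## V. Regularity is generic

Given translations $\alpha=(\alpha_1,\dots,\alpha_S)\in\mathbb R^{NS}$ and a tilt $\beta\in\mathbb R^N$, consider the costs

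$$f_i^{\alpha,\beta}(x):=f_i(x-\alpha_i)-\beta^Tx. \tag{11}$$

Translations model, for example, noise in local measurements or in the position of local constraints. The next statement is also proved in the Appendix.

**Proposition 5.**

(i) Let $f_1,\dots,f_S$ be any proper, closed, convex functions. For Lebesgue-almost every $(\alpha,\beta)$, the problem with costs (11) either has no minimizer or is regular.

(ii) Suppose that each $f_i$ is differentiable near a minimizer $x^*$, that each $\nabla f_i$ is differentiable at $x^*$, and that $\nabla^2\overline f(x^*)$ is nonsingular. Then the problem is regular.

(iii) If each $f_i$ is finite and has a locally Lipschitz gradient, the conclusion of (i) holds with $\alpha=0$ for almost every $\beta$.

Combining Prop. 4 with Prop. 5(i) gives a statement free of any smoothness or growth condition.

**Corollary 6.** Fix any proper, closed, convex $f_1,\dots,f_S$. For almost every $(\alpha,\beta)$ such that the problem with costs (11) has a minimizer, Alg. 1 satisfies (10) from every $z(0)$ and on every network obeying Assumption 1.

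We read the curvature hypothesis of [1] as positive definiteness of the Hessians. By Prop. 5(ii), every problem covered by [1, Prop. 2] is then regular, with no perturbation.

## VI. Discussion of the algorithm

Table I lists the costs. Apart from the proximal evaluations, they have the same order as those of [1, Alg. 2].

| Resource | Cost per agent |
|---|---|
| Linear algebra | $O(N^3)$ per step |
| Communication | $O(N^2)$ scalars per step |
| Memory | $O(N^2)$ scalars |
| Evaluations of $p_i$ | one per step, plus $N+1$ per epoch |

TABLE I. Costs of Alg. 1.

The bound (10) cannot be improved for Alg. 1, because on the problem of computing a mean it reduces to plain consensus.

**Proposition 7.** Let $P(k)=P$ be symmetric with $0<\rho(P)<1$, and let $f_i(x)=\frac12\|x-b_i\|^2$. Then $x(k)=(P^k\otimes I_N)\,b$ for all large $k$. In particular, $\max_i\|x_i(k)-x^*\|^{1/k}\to\rho(P)$ for almost every $b$.

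A faster linear averaging scheme gives a faster optimizer. We state this for the second-order scheme of [22], which requires a known bound on $\rho(P)$.

**Proposition 8.** Let $P(k)=P$ be symmetric with $\rho(P)\le\rho$, $\rho\in(0,1)$, and put $\vartheta:=\rho/(1+\sqrt{1-\rho^2})$. Give $y_i$ a companion register $y_i^-$, initially zero. In line 8, add $g_i(k)-g_i(k-1)$ to both registers and then set

$$(y_i,\,y_i^-)\leftarrow\Big((1+\vartheta^2)\sum_jP_{ij}y_j-\vartheta^2y_i^-,\ \ y_i\Big).$$

Modify line 9 in the same way. If the problem is regular, then (10) holds with $\vartheta$ in place of $\rho$.

These results have the following limits.

- The estimate (10) is asymptotic. The transient depends on the instance and may be long, so there is no conflict with the worst-case bounds of [9], [10].
- Regularity forces the multipliers to be unique. This typically fails when two agents hold the same active constraint, and then only Prop. 4(i) applies.
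- The factor $\rho$ is a benchmark for linear averaging. It is not a lower bound for protocols that use flooding or finite-time consensus.

## VII. Examples

*The median.* Let $N=1$, let $S$ be odd, and let $f_i(x)=|x-b_i|$ with distinct $b_i$. The minimizer is the median, say $b_1$. The multipliers are $u_1^*=0$ and $u_i^*=\operatorname{sign}(b_1-b_i)$ for $i\ne1$.

The map $p_i$ is constant on $[b_i-1,b_i+1]$ and has slope one outside this interval. Thus $J_1^*=0$ and $J_i^*=1$ for $i\neq 1$. In (5), the first equation gives $\overline d=0$, the others give $d_i=0$ for $i\ne1$, and hence $d=0$. The problem is regular, so Alg. 1 computes the median with asymptotic factor at most $\rho$. Here every second derivative that exists is zero, and [1, Alg. 2] is not defined.

*Conic programs.* Let $f_i$ be a linear function plus the indicator of a nonempty closed convex set $X_i$. This includes linear, second-order cone and semidefinite programs whose constraints are split among the agents. Corollary 6 applies to almost every translation of the sets $X_i$ and perturbation of the objective for which an optimum exists. Each estimate $x_i(k)$, $k\ge1$, satisfies the constraints of agent $i$.

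## VIII. Conclusions and future work

With exact proximal maps, Newton-Raphson consensus extends to arbitrary closed convex costs without a step size. It converges whenever multipliers exist, and on regular problems, which are generic, it converges at least at the asymptotic rate of the underlying consensus. Natural next questions are to bound the transient under random perturbations, to keep the rate when the multipliers are not unique, and to dispense with the common clock. A numerical evaluation also remains to be done.

## Appendix

Below, $C$ and $c$ denote positive constants that may depend on the problem, the network and the trajectory, but not on $k$ or $m$. We write $a_i(m)$, $J_i(m)$, $E_i(m)$, $n_i(m)$ for the values in force during the steps of epoch $m$, and $\Delta_i(m)$ for the value computed at its end.

### A. The anchors

Let $\Phi$ be the product of the mixing matrices of epoch $m$. At the end of the epoch, $c_i/\tau_i$ and $q_i/\tau_i$ are convex combinations of the values set in line 6, with weights $\mu_{ij}(m)=\Phi_{ij}/\sum_l\Phi_{il}$. By Assumption 1,

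$$|\mu_{ij}(m)-1/S|\le C\gamma_m,\qquad\gamma_m:=\rho^{L_m}. \tag{12}$$

The sequence $\gamma_m$ decays faster than every power of $m$.

**Lemma 9.** Under Assumptions 1 and 2, $a(m)$ converges to a zero of $F$ and $\|F(a(m))\|=o(h_m)$. If the problem is regular, then $z^*$ is the only zero of $F$, $\|a(m)-z^*\|=o(h_m)$, and $J_i(m)\to J_i^*$.

*Proof.* Let $\Pi$ replace each block of a stacked vector by the mean of the blocks, and let $p(z)=(p_i(z_i))_i$. Define

$$T:=\tfrac12\big(\mathrm{id}+(2\Pi-I)(2p-\mathrm{id})\big).$$

This is the average of the identity and a nonexpansive map, so it is firmly nonexpansive. A direct computation gives $z-T(z)=(I-2\Pi)F(z)$, and $I-2\Pi$ is orthogonal. Thus $\|z-T(z)\|=\|F(z)\|$, the map $F$ is nonexpansive, and its zeros form the convex set of fixed points of $T$.

Fix a zero $z^\circ$. By (12), line 15 reads $a(m+1)=T(a(m))+\epsilon(m)$ with

$$\|\epsilon(m)\|\le C\gamma_m\big(1+\|a(m)-z^\circ\|\big).$$

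So $1+\|a(m)-z^\circ\|$ grows by at most the factor $1+C\gamma_m$ per epoch. Hence $a(m)$ is bounded and $\|\epsilon(m)\|\le C\gamma_m$. With $R_m:=\|F(a(m))\|$, firm nonexpansiveness gives

$$\|a(m+1)-z^\circ\|^2\le\|a(m)-z^\circ\|^2-R_m^2+C\gamma_m .$$

Therefore $\sum_mR_m^2<\infty$, and $\|a(m)-z^\circ\|$ converges for every zero $z^\circ$. Any cluster point of $a(m)$ is a zero, so the whole sequence converges to it.

Next,

$$R_{m+1}\le\|\epsilon(m)\|+\|T(a(m))-T(a(m+1))\|\le R_m+2\|\epsilon(m)\|.$$

Thus $R_m\le R_l+o(1/m)$ uniformly for $m/2\le l\le m$. The smallest $R_l^2$ in this range is at most $\frac2m\sum_{l\ge m/2}R_l^2=o(1/m)$. Hence $R_m=o(h_m)$.

Under regularity, $\|F(z)\|\ge c\|z-z^*\|$ near $z^*$. So $z^*$ is isolated in a convex set of zeros, and is the only zero. It follows that $\|a(m)-z^*\|=o(h_m)$. Expanding $p_i$ at $z_i^*$ now gives

$$p_i(a_i(m)+h_me_l)-p_i(a_i(m))=h_mJ_i^*e_l+o(h_m).$$

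The operation in line 3 is continuous and leaves $J_i^*$ unchanged, so $J_i(m)\to J_i^*$. ∎

### B. The projectors

**Lemma 10.** Let Assumption 1 hold and let the problem be regular. Then $n_i(m)$ and $E_i(m)$ are eventually constant. Their final values satisfy $\lambda_{\min}(J_i^*+E_i)\ge1/(2n_i)$, and there is $\nu^*\in\mathbb R^N$ with

$$E_i\nu^*=E_iz_i^*\qquad\text{for all } i. \tag{13}$$

*Proof.* Put

$$\Delta(m):=\min_\nu\Big\{\|\nu\|^2+\frac mS\sum_j\|E_j(m)(\nu-a_j(m))\|^2\Big\}.$$

For large $m$, all $\mu_{ij}(m)$ lie in $[\frac1{2S},\frac2S]$, so $\frac12\Delta(m)\le\Delta_i(m)\le2\Delta(m)$ for all $i$.

We claim that $\Delta(m)$ is bounded. Suppose it is not. Then every $\Delta_i(m)$ is unbounded, so line 4 forces $n_i(m)\to\infty$ for every $i$. In particular, every agent resets infinitely often. If $m'\le m$ is the epoch of the latest reset of agent $i$, then $m'\to\infty$ as $m\to\infty$, and

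$$\|J_i^*E_i(m)\|\le\|J_i^*-J_i(m')\|+1/n_i(m')\longrightarrow0 .$$

Let $V_m:=\{d: d_i\in\operatorname{range}E_i(m)\text{ for all }i\}$. By (5), uniformly for $d\in V_m$,

$$c\|d\|\le\big\|(J_i^*d_i-\overline d)_i\big\|\le o(1)\|d\|+\sqrt S\,\|\overline d\|.$$

So for large $m$ the map $\Lambda:V_m\to\mathbb R^N$, $\Lambda d=\sum_id_i$, satisfies $\|\Lambda d\|\ge c'\|d\|$, with $c'>0$ independent of $m$. Its adjoint is $\Lambda^*\nu=(E_i(m)\nu)_i$.

Take $v=(E_i(m)a_i(m))_i\in V_m$ and $\nu=\Lambda(\Lambda^*\Lambda)^{-1}v$, with $\nu=0$ if $V_m=\{0\}$. Then $\Lambda^*\nu=v$ and $\|\nu\|\le\|v\|/c'$. Hence $\Delta(m)\le\|a(m)\|^2/c'^2$, which is bounded. This contradiction proves the claim.

All $\Delta_i(m)$ are therefore bounded, and each $n_i$ is eventually constant. From some epoch on we also have $\|J_i(m)-J_i(m')\|<1/(2n_i)$. A reset at such an epoch $m'$ gives $\lambda_{\min}(J_i(m')+E_i)\ge1/n_i$, and no further reset can occur. Thus $E_i$ is eventually constant. The eigenvalue bound follows from line 5 by passing to the limit.

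Finally, the minimizers $\nu(m)$ that define $\Delta(m)$ are bounded, and $\|E_j(\nu(m)-a_j(m))\|^2\le C/m$ for large $m$. Any of their cluster points satisfies (13). ∎

### C. Proof of Proposition 4

**Part (i).** For $k$ in epoch $m$, line 12 gives $\|z(k+1)-a(m)\|\le\sqrt S\,h_m$. Lemma 9 then yields convergence and $\|F(z(k+1))\|=O(h_m)$. Since $m\le k+1\le mL_m$,

$$(k+1)^{-1/2}\le h_m=O(\ln k/\sqrt k). \tag{14}$$

**Part (ii).** By part (i) and Lemma 9, $z(k)\to z^*$. Let $E_i$ be the final projectors of Lemma 10, and define

$$\mathcal N:=\{(0,\nu):E_i\nu=0\text{ for all }i\}\subset\mathbb R^{2N}.$$

Let $Q$ be the orthogonal projector onto $\mathcal N$. Removing from $\nu^*$ its component in $\bigcap_i\ker E_i$ preserves (13), so we may assume $\xi^*:=(x^*,\nu^*)\in\mathcal N^\perp$. By Lemmas 9 and 10, the matrices $K_i^{-1}$, $W_i$, $U_i$, $G_i$ and $H_i(k)$ converge. We mark their limits with a star.

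*Step 1: tracking.* Apply the recursion of lines 8–9 to any signals $s_j(k)$, with zero initial values. The output is

$$Y_i(k)=\sum_{t=0}^k\sum_j\Phi_{ij}(k,t)\big(s_j(t)-s_j(t-1)\big).$$

By (3),

$$\Big\|Y_i(k)-\pi_i(k)\sum_js_j(k)\Big\|\le C\sum_{t=0}^k\rho^{k-t}\sum_j\|s_j(t)-s_j(t-1)\|. \tag{15}$$

The $\pi_i(k)$ are bounded, by (3) with $t=k$. By linearity, (15) applies to $Z_i(k)$, to $Z_i(k)Q$ and to $Z_i(k)\xi^*-y_i(k)$.

*Step 2: the limit matrix $H^*:=\sum_jH_j^*$ has kernel $\mathcal N$.* Once the projectors are constant, (7)–(8) give $H_j(k)Q=0$. So $\mathcal N\subset\ker H^*$.

Conversely, let $H^*\xi=0$ with $\xi=(x,\nu)$, and put $d_j:=W_j^*\xi$. The upper block of $H^*$ gives $\overline d=x$. The lower block gives $\sum_j\|G_j^*\xi\|^2=0$, that is, $E_jd_j=E_j\nu$ for all $j$. Since $(J_j^*+E_j)d_j=x+E_j\nu$, we obtain $J_j^*d_j=x=\overline d$. By (5), $d=0$. Thus $x=0$ and $E_j\nu=0$ for all $j$, so $\xi\in\mathcal N$.

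*Step 3: the truncated inverse.* The signals $H_j(k)$ converge, and the signals $H_j(k)Q$ are eventually zero. So (15) gives $Z_i(k)-\pi_i(k)H^*\to0$ and $\|Z_i(k)Q\|\le C_1\rho^k$ for some constant $C_1$. By Step 2, for large $k$ the matrix $Z=Z_i(k)$ satisfies $\|Zv\|\ge c\|v\|$ on $\mathcal N^\perp$.

By the min-max principle, $Z$ has $\dim\mathcal N$ singular values at most $C_1\rho^k$, and the others are at least $c$. By (14), $C_1\rho^k<h_m<c$ for large $k$. Hence $\|Z^\dagger\|\le1/c$ and $Z^\dagger Z=I-\widetilde Q$, where $\widetilde Q$ projects onto the right singular vectors of the small singular values.

For a unit vector $v$ in the range of $\widetilde Q$,

$$c\|(I-Q)v\|\le\|Zv\|+\|ZQv\|\le2C_1\rho^k.$$

Therefore $\|\widetilde Q(I-Q)\|=\|(I-Q)\widetilde Q\|\le C\rho^k$, and so $\|\widetilde Q\xi^*\|\le C\rho^k$. From the identity $\xi_i(k)-\xi^*=Z^\dagger(y_i(k)-Z\xi^*)-\widetilde Q\xi^*$ we conclude that

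$$\|\xi_i(k)-\xi^*\|\le C\|Z_i(k)\xi^*-y_i(k)\|+C\rho^k. \tag{16}$$

*Step 4: the local models are exact to first order.* Let $e(k):=\|z(k)-z^*\|$. By (13), for large $k$ we have $z_i^*=K_i^{-1}(J_iz_i^*+E_i\nu^*)$. Subtracting this from (7) gives $\zeta_i(\xi^*)=z_i^*+\delta_i(k)$, where

$$\delta_i(k):=K_i^{-1}\Big[J_i(m)\big(z_i(k)-z_i^*\big)-\big(p_i(z_i(k))-p_i(z_i^*)\big)\Big].$$

We know that $p_i$ is differentiable at $z_i^*$, that $z(k)\to z^*$, that $J_i(m)\to J_i^*$, and that $K_i^{-1}$ is bounded. Hence

$$\|\delta(k)\|\le\omega_k\,e(k)\qquad\text{with }\omega_k\to0. \tag{17}$$

By (9), (13) and $G_i^TE_i=G_i^T$,

$$H_i(k)\xi^*-g_i(k)=\begin{bmatrix}u_i^*\\0\end{bmatrix}+\begin{bmatrix}\delta_i(k)\\G_i^T\delta_i(k)\end{bmatrix}.$$

The first term is constant in time and sums to zero over the agents. Choose $k_0$ so that all the preceding estimates hold for $k\ge k_0$. In (15), the terms with $t\le k_0$ contribute $O(\rho^k)$. Thus

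$$\|Z_i(k)\xi^*-y_i(k)\|\le C\rho^k+C\sum_{t=k_0}^k\rho^{k-t}\|\delta(t)\|. \tag{18}$$

*Step 5: closing the loop.* By Lemma 9, the ball in line 12 eventually contains $z_i^*$. Projecting onto it then does not increase the distance to $z_i^*$, so

$$\|z_i(k+1)-z_i^*\|\le\|W_i\|\,\|\xi_i(k)-\xi^*\|+\|\delta_i(k)\|.$$

Together with (16)–(18), this gives, for large $k$,

$$e(k+1)\le C\rho^k+C\sum_{t=k_0}^k\rho^{k-t}\omega_t\,e(t).$$

Fix $\theta\in(\rho,1)$, and take $k_1$ large enough that $C\omega_t\le(\theta-\rho)/2$ for $t\ge k_1$. Absorbing the terms with $t<k_1$ into a constant $C'$, we get

$$e(k+1)\le C'\rho^k+\frac{\theta-\rho}2\sum_{t=k_1}^k\rho^{k-t}e(t),\qquad k\ge k_1.$$

Let $B:=\max\{e(k_1)\theta^{-k_1},\,2C'/\theta\}$. Suppose $e(t)\le B\theta^t$ for $k_1\le t\le k$. Since $\sum_{t=0}^k\rho^{k-t}\theta^t\le\theta^{k+1}/(\theta-\rho)$,

$$e(k+1)\le C'\theta^k+\tfrac12B\theta^{k+1}\le B\theta^{k+1}.$$

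By induction, $e(k)\le B\theta^k$ for all $k\ge k_1$. Letting $\theta\downarrow\rho$ proves the second inequality in (10). The first holds because $p_i$ is nonexpansive. ∎

### D. Proof of Proposition 5

We use Rademacher's theorem and the area formula [23, Ch. 3] in the following form. A locally Lipschitz map $\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere and sends null sets to null sets. It also sends the set where its Jacobian exists and is singular to a null set.

**Part (i).** Define a Lipschitz map of $\mathbb R^{N+NS}$ into itself by

$$\Psi(x,v):=\Big(\big(x-p_i(v_i)\big)_{i=1}^S,\ \ \frac1S\sum_i\big(v_i-p_i(v_i)\big)\Big).$$

For almost every $(\alpha,\beta)$, at every preimage $(x,v)$ of $(\alpha,\beta)$ all the $p_i$ are differentiable at $v_i$ and the Jacobian of $\Psi$ is nonsingular. Fix such a pair $(\alpha,\beta)$.

The proximal map of $f_i^{\alpha,\beta}$ is $z\mapsto\alpha_i+p_i(z+\beta-\alpha_i)$. Let $z^*$ be a zero of the corresponding map (4), let $x$ be the mean of its blocks, and put $v_i:=z_i^*+\beta-\alpha_i$. Then $x-p_i(v_i)=\alpha_i$ and $v_i-p_i(v_i)=z_i^*-x+\beta$, so $\Psi(x,v)=(\alpha,\beta)$.

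Consequently the perturbed proximal maps have Jacobians $J_i^*$ at $z_i^*$. If $J_i^*d_i=\overline d$ for all $i$, then $(\overline d,d)$ lies in the kernel of the Jacobian of $\Psi$, so $d=0$. The problem is thus regular whenever a zero exists.

It remains to show that, for almost every $\alpha$, a minimizer yields a zero. The set $\mathcal A$ of those $\alpha$ for which the problem is feasible is the image of $\mathbb R^N\times\prod_i\operatorname{dom}f_i$ under the linear map $(x,v)\mapsto(x-v_i)_i$. It is convex, so its boundary is a null set.

A linear map sends the relative interior of a convex set onto the relative interior of its image [24, Thm. 6.6]. So for $\alpha$ in the interior of $\mathcal A$, the relative interiors of the sets $\operatorname{dom}f_i+\alpha_i$ have a common point. Under this condition the subdifferential of the sum is the sum of the subdifferentials [24, Thm. 23.8]. Every minimizer then has multipliers, and $F$ has a zero.

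**Part (ii).** Put $A_i:=\nabla^2f_i(x^*)\succeq0$ and $z_i^*:=x^*+\nabla f_i(x^*)$. Then $F(z^*)=0$. For $z$ near $z_i^*$ and $x=p_i(z)$, we have $\|x-x^*\|\le\|z-z_i^*\|$ and

$$z-z_i^*=(I+A_i)(x-x^*)+o(\|x-x^*\|).$$

Thus $J_i^*=(I+A_i)^{-1}$ exists. The equations $J_i^*d_i=\overline d$ give $d_i=(I+A_i)\overline d$. Averaging them yields $\nabla^2\overline f(x^*)\,\overline d=0$, so $\overline d=0$ and $d=0$.

**Part (iii).** Consider the points where some $\nabla f_i$ is not differentiable or where $\nabla^2\overline f$ is singular. Their image under $\nabla\overline f$ is a null set. For $\beta$ outside this image, a minimizer of the tilted problem solves $\nabla\overline f(x)=\beta$, and hence satisfies the hypotheses of part (ii). ∎

### E. Proof of Proposition 7

Here $p_i(z)=(z+b_i)/2$, the problem is regular, and $z_i^*=2\overline b-b_i$. Line 3 always returns $J_i=I/2$. By induction over the epochs, $n_i=1$, $E_i=0$ and $\Delta_i=0$ throughout.

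Hence $W_i=[\,2I\ \ 0\,]$, $w_i=-b_i$, $U_i=[\,I\ \ 0\,]$ and $G_i=0$. Lines 8–11 give $\xi_i(k)=\big(\sum_j(P^{k+1})_{ij}b_j,\,0\big)$. The point projected in line 12 is therefore $2\sum_j(P^{k+1})_{ij}b_j-b_i$.

This point is within $O(\rho(P)^k)$ of $z_i^*$, and so within $o(h_m)$ of $a_i(m)$ by Lemma 9 and (14). The projection is eventually inactive, and then $x_i(k+1)=\sum_j(P^{k+1})_{ij}b_j$. The last claim follows because almost every $b$ has a nonzero component along an eigenvalue of modulus $\rho(P)$. ∎

### F. Proof of Proposition 8

In the modified recursion, an increment that has been mixed $l$ times is multiplied by $\phi_l(P)$, where

$$\phi_{-1}=\phi_0=1,\qquad\phi_{l+1}(\lambda)=(1+\vartheta^2)\lambda\,\phi_l(\lambda)-\vartheta^2\phi_{l-1}(\lambda).$$

Clearly $\phi_l(1)=1$. Since $(1+\vartheta^2)\rho=2\vartheta$, for $|\lambda|\le\rho$ both characteristic roots of this recurrence have modulus $\vartheta$. So

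$$\big\|\phi_l(P)-\tfrac1S\mathbb 1\mathbb 1^T\big\|\le C(l+1)\vartheta^l.$$

Thus (15) holds with $\pi_i=1/S$ and with any $\rho'\in(\vartheta,1)$ in place of $\rho$. Lemmas 9 and 10 and Prop. 4(i) do not depend on lines 8–9, and Steps 2–5 use those lines only through linearity and (15). They give (10) with $\rho'$. Letting $\rho'\downarrow\vartheta$ completes the proof. ∎
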